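\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\CS}{\mathcal{C}_{\mathsf S}}
\newcommand{\CW}{\mathcal{C}_{\mathsf W}}
\newcommand{\Lin}{\mathrm{Lin}}

\begin{document}
\title{The Secrecy-Capacity Region of Broadcast Channels with an Unlimited One-Sided Cooperation Link Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite memoryless broadcast channel (BC) is considered in which Decoder 1 helps Decoder 2 over a one-sided link of unlimited rate, while its own message must stay secret from Decoder 2. Without secrecy this is a degraded BC. With secrecy, it is shown that no algorithm approximates the capacity region to within any fixed number of bits, when the alphabets and the rational transition probabilities are part of the input. This holds even for channels with trivial marginals, where Decoder 1 sees a noiseless pipe together with noise and Decoder 2 sees noise only. Such channels have no wiretap loss, and their regions without secrecy and without cooperation are explicit. The uncomputable quantity is therefore exactly the loss due to keeping the cooperation confidential. The result covers perfect, strong and weak secrecy, and excludes every finite-letter formula with computable cardinality bounds. The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick. Its main step shows that secrecy imposes a \emph{Lipschitz condition} on the codebook, which forces near-optimal codes to be built from permutations of the channel uses. An explicit family of channels is also given in which one confidential bit costs the other user arbitrarily many bits.
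\end{abstract}

\section{Introduction}

A receiver that helps another receiver must disclose something about its observation. When that observation carries a confidential message, help and secrecy compete. Goldfeld, Kramer, Permuter and Cuff \cite{GKPC} modeled this conflict by a broadcast channel (BC) with a link from Decoder 1 to Decoder 2, where the message of User 1 is to be hidden from User 2. They derived an inner bound and proved it tight for semi-deterministic (SD) and physically degraded (PD) channels. They also distinguished two costs of secrecy. One is the familiar wiretap loss. The other comes from restricting what may be sent over the link, and they illustrated it by comparing two protocols. This paper isolates the second cost and shows that it cannot be computed.

Each ingredient of the model is well understood in its basic form. Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK} found the secrecy-capacity of wiretap channels. Decoder cooperation without secrecy was solved for PD channels in \cite{DS} and for SD channels in \cite{GPK}; see \cite{LSW} for recent results. Ekrem and Ulukus \cite{EU} combined secrecy with compress-and-forward. For general channels, the model of \cite{GKPC} contains two notoriously hard problems, since a rate-limited link gives a relay channel and an absent link gives a general BC. For the latter, Marton's inner bound is now known to be suboptimal \cite{HLL}.

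We remove both difficulties, and the wiretap loss as well. The link has unlimited rate, so nothing needs to be compressed. The channel is \emph{masked}: Decoder 1 sees part of the input together with noise, Decoder 2 sees pure noise, and the two outputs together determine the input. Without secrecy, Decoder 1 forwards its output and the capacity region is a trapezoid. The same trapezoid is achievable with secrecy if a trusted party decodes for User 2. The only remaining question is how much Decoder 1 can help without giving itself away.

Our main result is that this question is undecidable. From a Turing machine and an integer $g$ we construct a masked BC and a rate pair. If the machine halts, the pair is achieved at a finite blocklength with no errors and no leakage. Otherwise the pair is at least $g$ bits away from the region, even under weak secrecy and with a randomized helper. The alphabets depend on the machine and on $g$. Making the two outputs independent given the input yields a channel that is both SD and PD. Hence neither capacity theorem of \cite{GKPC} has a computable extension to all channels with the same marginals.

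Uncomputability or undecidability is known for channels with memory \cite{EP}, network coding \cite{Li}, quantum capacity \cite{Xiao} and Gaussian networks \cite{Wyd}. As reported in \cite[Section 1]{Wyd}, Peng ruled out one-bit approximations for the relay channel and the one-sided interference channel. Those results concern reliable communication. Here reliable communication is trivial, and the difficulty is created by the secrecy constraint.

Our source of undecidability is the work of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV} on fixed points of words in finite permutations. Xiao \cite{Xiao} used it for quantum capacity. As in that paper, the points of a finite action are carried by the channel uses, and an input letter lists the colors at the ends of the tested words. The mechanism that forces the permutations is different. In our channel Decoder 2 needs certain keys and receives others, and the encoder selects which. The helper must convert the received keys into the needed ones without knowing the selection. The conversion we use is a standard step in garbled circuits with affine keys \cite{Yao,AIK}. For the converse, we run two codewords against the same cooperation message, in the spirit of the copy argument of Zhang and Yeung \cite{ZY}. Secrecy then implies that the two codewords cannot differ in many more needed keys than received keys. A Fourier argument based on the Friedgut--Kalai--Naor (FKN) theorem \cite{FKN} turns this Lipschitz condition into a finite action.

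Section \ref{SEC:prelim} fixes notation and states the results we quote. Section \ref{SEC:rigid} presents a rigidity lemma. Section \ref{SEC:BC} defines the problem, states the main theorem and constructs the channel. Section \ref{SEC:effect} compares the regions with and without secrecy and gives an example. The proofs are in Section \ref{SEC:proofs}, and Section \ref{SEC:summary} concludes.

\section{Notations and Preliminary Definitions}\label{SEC:prelim}

\subsection{Notations}

Logarithms are to base 2, and $[a:b]$ is the set of integers from $a$ to $b$. Boldface letters denote sequences of length $n$. Their positions $i\in[1:n]$ are called \emph{slots}. Products of vectors are taken entry by entry, and $d_{\mathsf H}$ is the Hamming distance. The nonzero elements of a field $\FF$ form the set $\FF^*$.

\subsection{Boolean Functions and Couplings}

For a vector $z$ of signs and a set $\mc S$ of coordinates, $z_{\mc S}$ is the product of the entries in $\mc S$. Every $f:\{\pm1\}^k\to\{\pm1\}$ expands as $f(z)=\sum_{\mc S}\hat f(\mc S)z_{\mc S}$ with $\sum_{\mc S}\hat f(\mc S)^2=1$. Let $\Lin(f)=\sum_{|\mc S|=1}\hat f(\mc S)^2$. For a uniform $V$ and a fixed $z$,
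\begin{equation}
\PP\big(f(V)\ne f(zV)\big)=\tfrac12-\tfrac12\sum\nolimits_{\mc S}\hat f(\mc S)^2z_{\mc S}.\label{EQ:shift}
\end{equation}
We use two known results.
\begin{itemize}
\item \underline{FKN theorem} \cite{FKN}, \cite[Section 2.5]{OD}: There is an absolute constant $C_0$ such that every such $f$ differs from some signed coordinate $\pm z_j$ on at most a fraction $C_0\big(1-\Lin(f)\big)$ of its domain.
\item \underline{Marton's inequality} \cite{Marton}: A random sequence $\tilde{\mb V}\in\mc V^n$ can be coupled with a uniform $\mb V\in\mc V^n$ so that $\big(\EE d_{\mathsf H}(\mb V,\tilde{\mb V})\big)^2\le \frac{\ln 2}{2}\,n\big(n\log|\mc V|-H(\tilde{\mb V})\big)$.
\end{itemize}

\subsection{Fixed-Point Tests}

\begin{definition}[Test]
A \emph{test} consists of a finite nonempty set $\mc G$, a finite set $\mc K$ of non-identity elements of the free group on $\mc G$, and a nonempty family $\mc P$ of subsets of $\mc K$. An \emph{action} on $[1:n]$ assigns a permutation $\sigma_s$ to each $s\in\mc G$ and extends to the free group by $\sigma_{ww'}=\sigma_w\circ\sigma_{w'}$. A point $i$ \emph{passes} if $\{w\in\mc K:\sigma_w(i)=i\}\in\mc P$, and \emph{fails} otherwise.
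\end{definition}

\begin{theorem}[Undecidability of Subgroup Tests]\label{TM:tests}
(\cite[Theorems 7.3 and 7.4]{BCLV} with \cite[Theorem 2.31]{BCV}; see also \cite[Proposition 2]{Xiao}.) From a Turing machine one can compute a test and a rational $\gamma>0$ with the following properties. If the machine halts on the empty input, there is a finite action in which every point passes. Otherwise, in every finite action at least a fraction $\gamma$ of the points fail.
\end{theorem}

\begin{remark}[Form of the Test]
The cited tests draw one of finitely many challenges at random. We ask a point to pass all challenges of positive probability, which preserves both conclusions. The identity fixes every point and can be removed from the queries. If no pattern is accepted, the machine does not halt, and we substitute the test $\mc K=\{s,s^{-1}\}$, $\mc P=\{\{s\}\}$, which no point passes.
\end{remark}

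\section{A Rigidity Lemma for Supply-Demand Systems}\label{SEC:rigid}

The following combinatorial object connects tests with channels.

\begin{definition}[System]
A \emph{system} consists of a finite alphabet $\mc A$, a surjection $\rho:\mc A\to\{\pm1\}^t$, \emph{demand} functions $a_1,\ldots,a_N:\mc A\to\{\pm1\}$, and \emph{supply} functions $b_1,\ldots,b_{N'}:\mc A\to\{\pm1\}$. Functions may be repeated. We call $\rho(\theta)$ the \emph{name} of the symbol $\theta$.
\end{definition}

For $\bm\theta,\bm\theta'\in\mc A^n$, let $d_a(\bm\theta,\bm\theta')$ be the number of pairs $(c,i)$ with $a_c(\theta_i)\ne a_c(\theta'_i)$. Define $d_b$ in the same way from the supply functions, and set $\Phi=d_a-d_b$.

\begin{definition}[Assignment]
An \emph{assignment} of length $n$ is a map $\bm\theta:(\{\pm1\}^t)^n\to\mc A^n$ such that $\rho\big(\theta_i(\mb v)\big)=v_i$ for all $i$ and $\mb v$. Its demands and supplies are the Boolean functions $a_c\circ\theta_i$ and $b_c\circ\theta_i$, indexed by $(c,i)$. The assignment is \emph{matched} if an injection sends the index of each non-constant demand to the index of a supply that is the same function. Its \emph{defect} is
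\begin{equation}
\frac1n\max_{\mb z}\Psi(\mb z),\qquad \Psi(\mb z)=\EE\,\Phi\big(\bm\theta(\mb V),\bm\theta(\mb z\mb V)\big),\label{EQ:defect}
\end{equation}
where $\mb V$ is uniform and $\mb z$ ranges over $(\{\pm1\}^t)^n$.
\end{definition}

A matched assignment has defect zero. A small defect says only that, on average, the demands are a nearly $1$-Lipschitz function of the supplies. For suitable systems this weak condition already produces an action.

\begin{lemma}[Rigidity]\label{LEM:rigid}
From a test one can compute a system and an integer $C_1$ such that:
\begin{enumerate}
\item If every point of some finite action passes, then the system has a matched assignment.
\item If some assignment has defect at most $\epsilon\in(0,1]$, then there is a finite action in which at most a fraction $C_1\epsilon^{2/3}$ of the points fail.
\end{enumerate}
\end{lemma}

The proof is given in Section \ref{SUB:rigid}. It is essential that $C_1$ does not depend on the length of the assignment.

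\section{Cooperative Broadcast Channels with an Unlimited Link}\label{SEC:BC}

\subsection{Problem Definition}

We use the model of \cite{GKPC} without a common message. The channel $W_{Y_1,Y_2|X}$ is memoryless and has finite alphabets.

\begin{definition}[Code]
An $(n,R_{12},R_1,R_2)$ code has independent uniform messages $M_j\in[1:2^{nR_j}]$, $j=1,2$, and a stochastic encoder that maps them to $\mb X$. A cooperation function maps $\mb Y_1$ to $M_{12}\in[1:2^{nR_{12}}]$. Decoder 1 estimates $M_1$ from $\mb Y_1$, and Decoder 2 estimates $M_2$ from $(M_{12},\mb Y_2)$. The \emph{leakage} is $I(M_1;M_{12},\mb Y_2)$.
\end{definition}

\begin{definition}[Secrecy-Capacity Regions]
The strong secrecy-capacity region $\CS(R_{12})$ is the closure of the set of pairs $(R_1,R_2)$ such that, for every $\epsilon>0$, some $(n,R_{12},R_1,R_2)$ code has error probability and leakage at most $\epsilon$. The region $\CW$ is defined in the same way with three relaxations: $R_{12}$ is arbitrary, the cooperation function may use private randomness, and the leakage need only be at most $n\epsilon$.
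\end{definition}

A function of $\mb Y_1$ takes at most $|\mc Y_1|^n$ values. Thus $\CS(R_{12})$ is the same region for all $R_{12}\ge\log|\mc Y_1|$, and we denote it by $\CS(\infty)$. Clearly $\CS(\infty)\subseteq\CW$.

\begin{definition}[Masked BC]
A BC with input $X=(F,X')\in\mc F\times\mc X'$ is \emph{masked} if:
\begin{enumerate}
\item $Y_1=(F,\Omega)$, where the law of $\Omega$ does not depend on the input;
\item the law of $Y_2$ does not depend on the input;
\item the pair $(Y_1,Y_2)$ determines the input.
\end{enumerate}
\end{definition}

\subsection{Uncomputability Results}

\begin{theorem}[Halting Gap]\label{TM:main}
From a Turing machine and a positive integer $g$ one can compute a masked BC with rational transition probabilities and integers $r_1=\log|\mc F|$ and $r_2\le\log|\mc X'|$ such that:
\begin{enumerate}
\item If the machine halts on the empty input, then $(r_1,r_2)\in\CS(\infty)$. Moreover, a code of finite length achieves these rates with zero error and zero leakage.
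\item Otherwise, no pair in $\CW$ satisfies both $R_1\ge r_1-g$ and $R_2\ge r_2-g$.
\end{enumerate}
\end{theorem}

\begin{corollary}[No Computable Characterization]\label{COR:main}
Let $\mc C$ be either $\CS(\infty)$ or $\CW$. Consider masked BCs with rational transition probabilities and arbitrary finite alphabets.
\begin{enumerate}
\item For no fixed $\delta>0$ does an algorithm compute, from the channel, a rational polygon within Hausdorff distance $\delta$ of $\mc C$.
\item No algorithm, given the channel and an integer pair, halts exactly when the pair lies outside $\mc C$.
\item Membership in $\mc C$ is not equivalent to the existence of a probability mass function (PMF) that satisfies finitely many non-strict inequalities, where the alphabet size and the inequalities are computed from the channel and each inequality compares computable continuous functions of the PMF and the rates.
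\end{enumerate}
\end{corollary}

Both results are proven in Section \ref{SUB:main}.

\begin{remark}[Scope]
Part 3 covers single-letter formulas with cardinality bounds, such as those of \cite{GKPC}, and $k$-letter formulas of the same kind with $k$ computed from the channel. It does not cover formulas with unbounded auxiliary alphabets, such as the one for BCs in \cite{SS}. We do not claim that an individual channel has an uncomputable region.
\end{remark}

\subsection{The Channel of a System}\label{SUB:channel}

Fix a system and an integer $m\ge2$. Let $\FF$ be the field with $2^m$ elements, and fix $\mc E\subseteq\FF^*$ of size $2^{m-1}$. For a sign $a$, let $\bar a\in\FF$ be $1$ if $a=-1$ and $0$ otherwise. Identify $\mc A$ with a cyclic group.

\textbf{Input:} The input is $X=(F,D,\Theta)$, where
\begin{equation*}
F=(F_0,\ldots,F_N)\in\{0,1\}\times\mc E^N,\qquad D=(D_0,\ldots,D_N)\in\FF^{N+1},\qquad\Theta\in\mc A.
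\end{equation*}
The parts $F$ and $D$ consist of
\begin{equation}
r_1=1+N(m-1)\qquad\text{and}\qquad r_2=(N+1)m\label{EQ:rates}
\end{equation}
bits, respectively.

\textbf{Noise:} In each use the channel draws the following variables independently and uniformly:
\begin{gather*}
\Gamma_1,\ldots,\Gamma_N,\ \Delta_1,\ldots,\Delta_{N'}\in\FF^*,\qquad L_0,\ldots,L_N,\ K_1,\ldots,K_{N'}\in\FF,\\
P\in\{\pm1\}^{2t},\qquad P'\in\mc A,\qquad Z\in\{\pm1\}^t,\qquad\text{a table }J:\{\pm1\}^{2t}\to\FF.
\end{gather*}
It then forms
\begin{equation}
G=\big(\rho(\Theta),Z\big)\ \text{ if }F_0=0,\qquad G=\big(Z,\rho(\Theta)\big)\ \text{ if }F_0=1.\label{EQ:G}
\end{equation}

\textbf{Outputs:} Decoder 1 receives $Y_1=(F,\Omega)$, where $\Omega=(\Gamma,\Delta,L,K,P,P')$. Decoder 2 receives $Y_2=(\Gamma,J,S,E)$, where
\begin{subequations}\label{EQ:outputs}
\begin{align}
S&=\Big(\big(K_c+\bar b_c(\Theta)\Delta_c\big)_{c\in[1:N']},\ GP,\ \Theta+P'\Big),\\
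E_0&=D_0+L_0+J(G),\label{EQ:E0}\\
E_c&=D_c+L_c+\bar a_c(\Theta)\,\Gamma_cF_c,\qquad c\in[1:N].\label{EQ:Ec}
\end{align}
\end{subequations}
We call this channel $W_m$. Every entry of $S$ and $E$ has its own uniform pad, so $Y_2$ is uniform for every input. From $(Y_1,Y_2)$ one recovers $F$, $\Theta$, $G$ and then $D$. Hence $W_m$ is masked.

To read $D_c$, Decoder 2 needs one of the two keys $L_c$ and $L_c+\Gamma_cF_c$. It must not learn both, since together they reveal $F_c$. This would be easy to arrange if Decoder 1 knew $\Theta$. The output $E_0$ prevents that. Reading $D_0$ exposes $G$, and $G$ hides $F_0$ only if the name of $\Theta$ is random.

\begin{lemma}[Matched Assignments Give Codes]\label{LEM:direct}
If the system has a matched assignment of length $n$, then $W_m$ has an $(n,\log|\mc Y_1|,r_1,r_2)$ code with zero error and zero leakage.
\end{lemma}

\begin{lemma}[Secrecy Forces a Small Defect]\label{LEM:converse}
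From the system one can compute an integer $C_2$, independent of $m$, with the following property. Let $\eta\in[1/m,1]$. If the region $\CW$ of $W_m$ contains a pair with $R_1\ge r_1-\eta$ and $R_2\ge r_2-\eta m$, then the system has an assignment with defect at most $C_2\eta^{1/4}$.
\end{lemma}

The proofs are given in Sections \ref{SUB:direct} and \ref{SUB:converse}.

\section{Effect of Secrecy on Unlimited Cooperation}\label{SEC:effect}

\subsection{Capacity Region Comparison}

For masked BCs, removing either secrecy or cooperation leaves a trivial problem.

\begin{proposition}[Benchmarks]\label{PROP:bench}
For every masked BC:
\begin{enumerate}
\item Without cooperation, $\CS(0)=\big[0,\log|\mc F|\big]\times\{0\}$.
\item Without secrecy and with an unlimited link, the capacity region is given by
\begin{equation}
R_1\le\log|\mc F|,\qquad R_1+R_2\le\log|\mc F|+\log|\mc X'|.\label{EQ:NS}
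\end{equation}
\item The region \eqref{EQ:NS} remains achievable under the constraint $I(M_1;M_2,\mb Y_2)=0$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Each of $\bm\Omega$ and $\mb Y_2$ is independent of the messages and the input. Sending $M_1$ uncoded in $\mb F$ and applying Fano's inequality gives part 1. The converse for \eqref{EQ:NS} also follows from Fano's inequality. To achieve \eqref{EQ:NS}, write $M_1$ and a part of $M_2$ into $\mb F$, write the rest of $M_2$ into $\mb X'$, and forward $\mb Y_1$. In this code $M_1$, $M_2$ and $\mb Y_2$ are independent, which gives part 3.
\end{IEEEproof}

Part 3 describes a trusted party that sees both outputs and hands only $M_2$ to User 2. Thus the whole gap between \eqref{EQ:NS} and $\CS(\infty)$ comes from counting $M_{12}$ in the leakage. The pair $(r_1,r_2)$ of Theorem \ref{TM:main} always satisfies \eqref{EQ:NS}.

\begin{remark}[Dependence on the Joint Law]
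Replace a masked BC by the product of its two marginal channels. The new channel is PD, and it is SD once the now useless $\Omega$ is discarded. By the PD capacity theorem of \cite{GKPC}, its region is $R_2\le R_{12}$, $R_1+R_2\le\log|\mc F|$. The uncomputability therefore lies entirely in how the two outputs are coupled.
\end{remark}

\subsection{An Example with an Unbounded Loss}

Take the system with $t=1$, $\mc A=\{\pm1\}$, $\rho(\theta)=\theta$, one demand $a_1(\theta)=\theta$ and no supply. Then $r_1=m$ and $r_2=2m$. The next result does not use Theorem \ref{TM:tests}.

\begin{proposition}[Cost of the Last Confidential Bit]\label{PROP:example}
There is a constant $\eta>0$ such that, for all large $m$, the channel $W_m$ of this system has the following properties. The pair $(m,2m)$ is achievable without secrecy, and $(m-1,2m)\in\CS(\infty)$. However, every $(m,R_2)\in\CW$ has $R_2<(2-\eta)m$.
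\end{proposition}

\begin{IEEEproof}
The first claim follows from \eqref{EQ:NS}. For the second, fix $F_0=0$ and $\Theta=1$, send $M_1=F_1$ and $M_2=D$, and let $M_{12}=(P,L_0,L_1)$. Decoder 2 recovers $D$, and nothing it sees depends on $F_1$. Finally, taking every entry of $\mb z$ to be $-1$ shows that every assignment has defect $1$. Lemma \ref{LEM:converse} gives the last claim for any $\eta\in(0,1]$ with $C_2\eta^{1/4}<1$.
\end{IEEEproof}

\section{Proofs}\label{SEC:proofs}

\subsection{Proof of Lemma \ref{LEM:rigid}}\label{SUB:rigid}

\textbf{Alphabet:} Let $e$ be the identity of the free group. Let $\mc B$ be a ball around $e$, of radius at least one, that contains $\mc K$. Set $t=|\mc B|+4\ge7$. A \emph{label} is a map $\ell:\mc B\to[5:t]$ such that
\begin{equation}
\{w\in\mc K:\ell(w)=\ell(e)\}\in\mc P.\label{EQ:label}
\end{equation}
Labels exist because $\mc P$ is nonempty and $e\notin\mc K$. A symbol is a tuple $\theta=\big(\ell,(u^w)_{w\in\mc B}\big)$, where $\ell$ is a label, $u^w\in\{\pm1\}^t$, and
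\begin{equation}
u^w=u^e\quad\text{whenever}\quad\ell(w)=\ell(e).\label{EQ:local}
\end{equation}
Its name is $\rho(\theta)=u^e$. We write $-\theta$ for the symbol with the same label and every $u^w$ negated.

\textbf{Demands and Supplies:} A \emph{check} is one of the following pairs of functions:
\begin{itemize}
\item For $w\in\mc B$ and $\mc J\subseteq[1:t]$ of size five, check $(w,\mc J)$ has demand $u^w_{\mc J}$ and supply $u^e_{\mc J}$.
\item For $w\in\mc B$ and $s\in\mc G\cup\{e\}$ with $sw\in\mc B$, check $(w,s)$ has demand $u^w_{[1:4]}u^{sw}_{\ell(w)}$ and supply $u^e_{[1:4]}u^s_{\ell(e)}$.
\end{itemize}
Number the checks by $\tau\in[1:q]$, and include the pair of check $\tau$ in the system $2^\tau$ times. The total multiplicity is $\kappa=2^{q+1}-2$. Let $\Lambda=\kappa+1$, and include each of the following $\Lambda$ times:
\begin{itemize}
\item For $w\in\mc B\setminus\{e\}$ and $\alpha\in[1:t]$, the \emph{linear pair} with demand $u^e_\alpha$ and supply $u^w_\alpha$.
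\item For each label $\lambda$, the \emph{label demand}, which equals $-1$ exactly when $\ell=\lambda$. It has no accompanying supply.
\end{itemize}
All functions other than the label demands are called \emph{paired}. A paired function changes sign when $\theta$ is replaced by $-\theta$.

\textbf{Proof of Part 1:} Let every point of an action on $[1:n]$ pass. Join $i$ to each $\sigma_w(i)\ne i$, $w\in\mc B$. Since $\mc B$ is closed under inverses, this graph has degree less than $|\mc B|$. It therefore has a proper coloring $\chi:[1:n]\to[5:t]$. Define $\theta_i(\mb v)$ by
\begin{equation*}
\ell(w)=\chi\big(\sigma_w(i)\big),\qquad u^w=v_{\sigma_w(i)}.
\end{equation*}
Here $\ell(w)=\ell(e)$ exactly when $\sigma_w(i)=i$, so \eqref{EQ:label} and \eqref{EQ:local} hold. The label demands are constant. The demand of a check $(w,\cdot)$ at slot $i$ equals the supply of the same check at slot $\sigma_w(i)$. The demand of the linear pair $(w,\alpha)$ at slot $\sigma_w(i)$ equals its supply at slot $i$. As each $\sigma_w$ is a bijection, the assignment is matched.

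\textbf{Proof of Part 2:} Let $\bm\theta$ have length $n$ and defect at most $\epsilon$. Below, $\OO(\cdot)$ hides constants that are computable from the test and a fixed integer upper bound on $C_0$. Changing $\bm\theta(\mb V)$ in an expected number $\delta n$ of slots changes each $\Psi(\mb z)$ by at most $2(N+N')\delta n$.

\emph{Step 1 (Odd functions and constant labels).} Suppose that two symbols have opposite names. If $\theta'=-\theta$, then $\Phi(\theta,\theta')=0$. Otherwise $\Phi(\theta,\theta')\ge\Lambda-\kappa=1$. Indeed, all linear demands differ, so no linear pair contributes negatively. Either the labels differ or some $u^w_\alpha$ keeps its sign, and this contributes at least $\Lambda$. The checks contribute at least $-\kappa$.

Taking every entry of $\mb z$ to be $-1$ in \eqref{EQ:defect}, we see that $\theta_i(-\mb V)\ne-\theta_i(\mb V)$ for an expected number of at most $\epsilon n$ slots. Redefine $\bm\theta(\mb v)$ as $-\bm\theta(-\mb v)$ whenever the first coordinate of $\mb v$ is $-1$. Now $\bm\theta(-\mb v)=-\bm\theta(\mb v)$ for all $\mb v$, and the defect is $\OO(\epsilon)$.

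For any two symbols, $\Phi(\theta,\theta')+\Phi(\theta,-\theta')$ equals $4\Lambda$ if their labels differ and $0$ otherwise. The reason is that each paired function is counted in exactly one of the two terms. Writing $\ell_i(\mb v)$ for the label of $\theta_i(\mb v)$, we obtain
\begin{equation}
\Psi(\mb z)+\Psi(-\mb z)=4\Lambda\,\EE\big|\{i:\ell_i(\mb V)\ne\ell_i(\mb z\mb V)\}\big|.\label{EQ:antipodal}
\end{equation}
Average over a uniform $\mb z$, so that $\mb z\mb V$ is independent of $\mb V$, and fix the best value of $\mb z\mb V$. This gives labels $\lambda_1,\ldots,\lambda_n$ such that $\ell_i(\mb V)\ne\lambda_i$ for an expected number $\OO(\epsilon n)$ of slots. Whenever $\ell_i(\mb v)\ne\lambda_i$, replace $\theta_i(\mb v)$ by the symbol with label $\lambda_i$ and all $u^w=v_i$. The assignment stays odd, its defect stays $\OO(\epsilon)$, and its labels are now constant.

By \eqref{EQ:antipodal} we now have $\Psi(-\mb z)=-\Psi(\mb z)$, so the bound on $\Psi$ is two-sided. With \eqref{EQ:shift}, it reads
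\begin{equation}
\max_{\mb z}\Big|\sum\nolimits_{\mc S}\nu(\mc S)\,\mb z_{\mc S}\Big|=\OO(\epsilon n),\qquad
\nu(\mc S)=\sum_{\text{supplies }f}\hat f(\mc S)^2-\sum_{\text{paired demands }f}\hat f(\mc S)^2.\label{EQ:nu}
\end{equation}
Here $\mc S\subseteq[1:n]\times[1:t]$, and the sums count multiplicities. All these functions are odd, so $\nu$ vanishes on sets of even size. Also $\sum_{\mc S}|\nu(\mc S)|=\OO(n)$.

\emph{Step 2 (Each entry copies one coordinate).} Set $\zeta=\epsilon^{2/3}$. Average the polynomial in \eqref{EQ:nu} over a $\mb z$ whose coordinates are independent with mean $\epsilon^{1/3}$. The sets of size at least three contribute $\OO(\epsilon n)$, and hence
\begin{equation}
\Big|\sum\nolimits_{|\mc S|=1}\nu(\mc S)\Big|=\OO(\zeta n).\label{EQ:level1}
\end{equation}
For $p=(i,w,\alpha)$, let $f_p(\mb v)$ be the entry $u^w_\alpha$ of $\theta_i(\mb v)$, and let $\delta_p=1-\Lin(f_p)$. Note that $\delta_p=0$ if $w=e$.

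The linear pairs contribute exactly $-\Lambda\sum_p\delta_p$ to the sum in \eqref{EQ:level1}. The supply of a check at slot $i$ is the product of four distinct coordinates of $v_i$ and one function $f_p$ of that slot. Multiplication by four distinct coordinates sends a monomial of degree one to a monomial of degree three or five. Hence this supply has $\Lin\le\delta_p$. The supplies of the checks thus contribute at most $\kappa\sum_p\delta_p$, while their demands contribute at most zero. Since $\Lambda-\kappa=1$, we conclude that $\sum_p\delta_p=\OO(\zeta n)$.

Let $\iota(p)\in[1:n]\times[1:t]$ be the position of a signed coordinate nearest to $f_p$. In the formulas for all paired demands and supplies, replace each $f_p$ by this signed coordinate. Each $f_p$ occurs in $\OO(1)$ formulas. By the FKN theorem and \eqref{EQ:shift}, the new coefficients, still denoted by $\nu$, satisfy
\begin{equation}
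\max_{\mb z}\Big|\sum\nolimits_{\mc S}\nu(\mc S)\,\mb z_{\mc S}\Big|=\OO(\zeta n).\label{EQ:nu2}
\end{equation}

\emph{Step 3 (Demands equal supplies, check by check).} Up to signs, the demand and the supply of check $\tau$ at slot $i$ are now monomials. Denote their sets of coordinates by $\mc D_{\tau,i}$ and $\mc S_{\tau,i}$. Let $\mu^a_\tau(\mc S)$ and $\mu^b_\tau(\mc S)$ count the slots $i$ with $\mc D_{\tau,i}=\mc S$ and $\mc S_{\tau,i}=\mc S$, respectively. Put $\mu^a=\sum_\tau2^\tau\mu^a_\tau$ and $\mu^b=\sum_\tau2^\tau\mu^b_\tau$. Then $\nu$ is supported on sets of size $1$, $3$ or $5$, and $\nu=\mu^b-\mu^a$ on sets of size $3$ or $5$. The set $\mc S_{\tau,i}$ has at least three coordinates in slot $i$ and at most one elsewhere. It therefore determines $i$, and $\mu^b_\tau\le1$.

Fix $\tau$, and choose a subset $\mc I$ of the slots uniformly at random. Let $\mc I'$ consist of those $i\in\mc I$ for which $\mc S_{\tau,i}$ meets no other slot of $\mc I$. Each $i$ belongs to $\mc I'$ with probability at least $1/4$. Given $\mc I$, draw $\mb z$ uniformly subject to
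\begin{equation*}
\mb z_{\mc S_{\tau,i}}=\operatorname{sign}\nu(\mc S_{\tau,i}),\qquad i\in\mc I',
\end{equation*}
where $\operatorname{sign}0=1$. Each of these sets has at least three coordinates that lie in none of the others. So the constraints are consistent, and the symmetric difference of two or more of the sets has size at least six. The mean of $\mb z_{\mc S}$ is zero unless $\mc S$ is a symmetric difference of some of the sets. Hence the polynomial in \eqref{EQ:nu2} has mean $\sum_{i\in\mc I'}|\nu(\mc S_{\tau,i})|$. Averaging over $\mc I$ gives $\sum_i|\nu(\mc S_{\tau,i})|=\OO(\zeta n)$.

Summing over $\tau$, we find that $|\mu^b-\mu^a|$ has total $\OO(\zeta n)$ on the support of $\mu^b$. Both measures have mass $\kappa n$, so $\|\mu^a-\mu^b\|_1=\OO(\zeta n)$.

The multiplicities now separate the checks. If $\mu^a_q(\mc S)-\mu^b_q(\mc S)=x\ge1$, then
\begin{equation*}
\mu^a(\mc S)-\mu^b(\mc S)\ge2^qx-(2^q-2)\ge x.
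\end{equation*}
Since $\mu^a_q$ and $\mu^b_q$ both have mass $n$, it follows that $\|\mu^a_q-\mu^b_q\|_1=\OO(\zeta n)$. Remove check $q$ from both sums and repeat. This yields $\|\mu^a_\tau-\mu^b_\tau\|_1=\OO(\zeta n)$ for every $\tau$.

Call slot $i$ \emph{good} if $\mu^a_\tau(\mc D_{\tau,i})=\mu^b_\tau(\mc D_{\tau,i})=1$ for every $\tau$. If this fails for $\tau$, then $\mu^a_\tau>\mu^b_\tau$ at $\mc D_{\tau,i}$. On such sets $\mu^a_\tau\le2(\mu^a_\tau-\mu^b_\tau)$, because $\mu^b_\tau\le1$. Thus all but $\OO(\zeta n)$ slots are good.

\emph{Step 4 (The action).} Let $i$ be good and $w\in\mc B$. By check $(w,\mc J)$, the five positions $\iota(i,w,\alpha)$, $\alpha\in\mc J$, form the set $\{i'\}\times\mc J$ for some slot $i'$. Any two indices $\alpha$ lie in a common $\mc J$, so $i'$ does not depend on $\mc J$. The sets $\mc J$ that contain $\alpha$ intersect in $\{\alpha\}$. Writing $\phi_w(i)$ for $i'$, we get
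\begin{equation*}
\iota(i,w,\alpha)=\big(\phi_w(i),\alpha\big),\qquad\alpha\in[1:t].
\end{equation*}
We have $\phi_e(i)=i$. Each $\phi_w$ is injective on the good slots, because $\mu^a_\tau(\mc D_{\tau,i})=1$.

Call $i$ \emph{very good} if $i$ and all $\phi_w(i)$, $w\in\mc B$, are good. By injectivity, all but $\OO(\zeta n)$ slots are very good. For such an $i$, the demand of check $(w,s)$ has the coordinate set
\begin{equation*}
\big(\{\phi_w(i)\}\times[1:4]\big)\cup\big\{\big(\phi_{sw}(i),\lambda_i(w)\big)\big\}.
\end{equation*}
It equals the supply set of that check at some slot, which must be $i'=\phi_w(i)$. Since $i'$ is good, that supply set is $\big(\{i'\}\times[1:4]\big)\cup\big\{\big(\phi_s(i'),\lambda_{i'}(e)\big)\big\}$. Therefore
\begin{equation}
\phi_{sw}(i)=\phi_s\big(\phi_w(i)\big),\qquad\lambda_i(w)=\lambda_{\phi_w(i)}(e).\label{EQ:consistent}
\end{equation}
The second identity holds for every $w\in\mc B$, as $s=e$ is allowed.

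For $s\in\mc G$, extend $\phi_s$ from the good slots to a permutation $\sigma_s$ of $[1:n]$. We claim that $\sigma_w(i)=\phi_w(i)$ for every very good $i$ and every $w\in\mc B$. This follows by induction on the length of $w$. For a reduced word $sw$, use \eqref{EQ:consistent} directly. For a reduced word $s^{-1}w$, apply \eqref{EQ:consistent} to check $(s^{-1}w,s)$, which gives $\phi_w(i)=\sigma_s\big(\phi_{s^{-1}w}(i)\big)$.

Finally, let $i$ be very good. If $\sigma_w(i)=i$, then $\lambda_i(w)=\lambda_i(e)$ by \eqref{EQ:consistent}. Conversely, if $\lambda_i(w)=\lambda_i(e)$, then \eqref{EQ:local} shows that $f_{(i,w,\alpha)}$ is exactly the coordinate $(i,\alpha)$, so $\sigma_w(i)=i$. By \eqref{EQ:label}, the point $i$ passes. At most $\OO(\epsilon^{2/3}n)$ points fail, which completes the proof.

\subsection{Proof of Lemma \ref{LEM:direct}}\label{SUB:direct}

\textbf{Encoder:} Set $\mb F=M_1$ and $\mb D=M_2$. Draw a uniform $\mb V$ privately and set $\bm\Theta=\bm\theta(\mb V)$, where $\bm\theta$ is the matched assignment.

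\textbf{Decoding and Cooperation:} Decoder 1 reads $M_1$ from $\mb F$. It sends $\mb P$, $\mb L_0$, and the following for each demand $(c,i)$:
\begin{itemize}
\item If the demand is the constant $a$, it sends $L_{c,i}+\bar a\,\Gamma_{c,i}F_{c,i}$.
\item If the demand is matched to the supply $(c',i')$, it sends
\begin{equation*}
T_{c,i}=\Gamma_{c,i}F_{c,i}/\Delta_{c',i'}\qquad\text{and}\qquad L_{c,i}-T_{c,i}K_{c',i'}.
\end{equation*}
\end{itemize}
In the second case $b_{c'}(\Theta_{i'})=a_c(\Theta_i)$, so Decoder 2 can compute
\begin{equation}
T_{c,i}\big(K_{c',i'}+\bar b_{c'}(\Theta_{i'})\Delta_{c',i'}\big)+\big(L_{c,i}-T_{c,i}K_{c',i'}\big)=L_{c,i}+\bar a_c(\Theta_i)\Gamma_{c,i}F_{c,i}.\label{EQ:convert}
\end{equation}
In both cases it recovers $D_{c,i}$ from \eqref{EQ:Ec}. It also recovers $\mb G$ using $\mb P$, and then $\mb D_0$ from \eqref{EQ:E0}. No errors occur.

\textbf{Security Analysis:} Condition on $(\mb F,\mb D,\mb V,\mb Z)$. Let $\Xi$ list, in this order, the sequences $\bm\Gamma$, $\mb J$, $\mb P$, $\mb L_0$ and $\bm\Theta+\mb P'$, the multipliers $T_{c,i}$, the outputs $K_{c,i}+\bar b_c(\Theta_i)\Delta_{c,i}$, and the remaining link symbols. Each entry is uniform given the preceding ones. For the multipliers, which are uniform on $\FF^*$, this holds because the matching is injective, so each has its own $\Delta$. For the last two groups it holds because each entry has its own $K$ or $L$. Hence $\Xi$ is independent of $(\mb F,\mb D,\mb V,\mb Z)$.

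By \eqref{EQ:G}, $\mb G$ is uniform given $(\mb F,\mb D)$. So $(\Xi,\mb D,\mb G)$ is independent of $\mb F$. By \eqref{EQ:outputs} and \eqref{EQ:convert}, $(M_{12},\mb Y_2)$ is a function of $(\Xi,\mb D,\mb G)$. The leakage is zero.

\subsection{Proof of Lemma \ref{LEM:converse}}\label{SUB:converse}

We need two entropy inequalities, which are proven in the appendices.

\begin{lemma}[Hiding the Order]\label{LEM:order}
Let $(F_0,V)$ have any law on $\{0,1\}\times\{\pm1\}^t$, and let $Z\in\{\pm1\}^t$ be uniform and independent of them. Let $G=(V,Z)$ if $F_0=0$, and $G=(Z,V)$ otherwise. Then $2t-H(G)\le2^{2t+3}\big(1-H(F_0|G)\big)$.
\end{lemma}

\begin{lemma}[Random Coefficients Cannot Be Precanceled]\label{LEM:fading}
Let $(A,F)$ have any law on $\FF^k\times(\FF^*)^k$, and let $\Gamma\in(\FF^*)^k$ be uniform and independent of them. Then $H(A+\Gamma F|\Gamma)\ge H(F)-k$.
\end{lemma}

In this proof, $\OO(\cdot)$ hides constants that are computable from the system alone. Since $\eta m\ge1$, a term $\OO(n)$ is also $\OO(\eta mn)$. By the definition of $\CW$ and Fano's inequality, there is a code of some length $n$, possibly with randomized cooperation, such that
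\begin{subequations}\label{EQ:code}
\begin{gather}
H(M_1)\ge n(r_1-2\eta),\qquad H(M_2)\ge n(r_2-2\eta m),\\
\max\big\{H(M_1|\mb Y_1),\ H(M_2|M_{12},\mb Y_2),\ I(M_1;M_{12},\mb Y_2)\big\}\le\eta n.
\end{gather}
\end{subequations}
Write
\begin{equation*}
U_0=(M_2,M_{12},\bm\Gamma,\mb S),\qquad U=(U_0,\mb J,\mb E).
\end{equation*}
Thus $U$ consists of $M_2$ and everything that Decoder 2 observes.

\emph{Step 1 ($\mb F$ is nearly uniform and hidden).} Since $\bm\Omega$ is independent of $(M_1,\mb F)$, we have $H(M_1|\mb F)=H(M_1|\mb Y_1)$. By \eqref{EQ:code},
\begin{align}
H(\mb F|U)&\ge H(M_1|U)-H(M_1|\mb F)\nonumber\\
&\ge H(M_1)-I(M_1;M_{12},\mb Y_2)-H(M_2|M_{12},\mb Y_2)-\eta n\ \ge\ n(r_1-5\eta).\label{EQ:hidden}
\end{align}
As $H(\mb F)\le nr_1$, it follows that $I(\mb F;U)\le5\eta n$. In particular,
\begin{equation}
I(M_2;\mb F,\bm\Theta)\le5\eta n+n\log|\mc A|=\OO(n).\label{EQ:M2}
\end{equation}

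\emph{Step 2 ($\mb E$ is nearly determined).} The tuple $(M_{12},\bm\Gamma,\mb S,\mb J)$ depends on the messages and the input only through $(\mb F,\bm\Theta)$. Hence
\begin{equation*}
n(r_2-2\eta m)-\eta n\le I(M_2;M_{12},\mb Y_2)\le I(M_2;\mb F,\bm\Theta)+H(\mb E)-H(\mb E|U_0,\mb J).
\end{equation*}
Using \eqref{EQ:M2} and $H(\mb E)\le nr_2$, we get $H(\mb E|U_0,\mb J)=\OO(\eta mn)$. Let $\tilde{\mb E}=(\mb D_0+\mb L_0,\mb E_1,\ldots,\mb E_N)$. The tables $\mb J$ are independent of $(U_0,\mb G,\tilde{\mb E})$. Given $(\mb G,\mb J)$, the sequences $\tilde{\mb E}$ and $\mb E$ determine each other. Therefore
\begin{equation}
H(\mb G,\tilde{\mb E}|U_0)\le2tn+H(\mb E|U_0,\mb G,\mb J)=\OO(\eta mn).\label{EQ:determined}
\end{equation}

\emph{Step 3 (Decoder 2 learns $\mb G$).} Let $A=(\mb G,\mb D_0+\mb L_0)$. Let $\hat A$ be a conditionally independent copy of $A$ given $U$, with first component $\hat{\mb G}$. Both $A$ and $\hat A$ satisfy \eqref{EQ:E0} with the same $\mb E_0$ and $\mb J$. So in each slot with $G_i\ne\hat G_i$, the pair $(A,\hat A)$ determines $J_i(G_i)-J_i(\hat G_i)$. This gives
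\begin{equation*}
m\,\EE d_{\mathsf H}(\mb G,\hat{\mb G})\stackrel{(a)}{\le}I(\mb J;A,\hat A,U_0)\stackrel{(b)}{=}I(\mb J;\hat A|A,U_0)\le H(\hat A|U_0)\stackrel{(c)}{=}\OO(\eta mn),
\end{equation*}
where:\\
(a) holds because $\mb J$ is uniform and each such slot imposes a nontrivial linear equation on its own table;\\
(b) holds because $\mb J$ is independent of $(A,U_0)$;\\
(c) follows from \eqref{EQ:determined}, since $(\hat A,U_0)$ has the law of $(A,U_0)$.

Thus $\EE d_{\mathsf H}(\mb G,\hat{\mb G})=\OO(\eta n)$. Apply Fano's inequality in each slot, bound the binary entropy of $x$ by $2\sqrt x$, and use concavity. This yields $H(\mb G|U)\le H(\mb G|\hat{\mb G})=\OO(\sqrt\eta\,n)$. With \eqref{EQ:hidden},
\begin{equation}
H(\mb F|\mb G)\ge H(\mb F|U)-H(\mb G|U)\ge nr_1-\OO(\sqrt\eta\,n).\label{EQ:FG}
\end{equation}

\emph{Step 4 (Decoder 1 does not know the names).} Let $\tilde V_i=\rho(\Theta_i)$. The noise $Z_i$ is independent of $(F_{0,i},\tilde V_i,G_1,\ldots,G_{i-1})$. So Lemma \ref{LEM:order} applies in slot $i$ given $G_1,\ldots,G_{i-1}$. Summing over $i$ and using \eqref{EQ:FG},
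\begin{equation*}
2tn-H(\mb G)\le2^{2t+3}\sum_{i=1}^n\big(1-H(F_{0,i}|G_1,\ldots,G_i)\big)\le2^{2t+3}\big(n-H(\mb F_0|\mb G)\big)=\OO(\sqrt\eta\,n).
\end{equation*}
Moreover, $H(\mb G|\mb F)=tn+H(\tilde{\mb V}|\mb F)$, and $I(\mb F;\mb G)=\OO(\sqrt\eta\,n)$ by \eqref{EQ:FG}. Hence $H(\tilde{\mb V}|\mb F)\ge tn-\OO(\sqrt\eta\,n)$. Apply Marton's inequality for each value of $\mb F$, followed by Jensen's inequality. This couples $(\mb F,\bm\Theta)$ with a uniform $\mb V$, independent of $\mb F$, such that
\begin{equation}
\EE d_{\mathsf H}(\mb V,\tilde{\mb V})=\OO(\eta^{1/4}n).\label{EQ:names}
\end{equation}

\emph{Step 5 (The Lipschitz condition).} Consider any joint law of $(\mb F,\bm\Theta,\bm\Theta')$ under which both $(\mb F,\bm\Theta)$ and $(\mb F,\bm\Theta')$ are distributed as in the code. We show that
\begin{equation}
\EE\,d_a(\bm\Theta,\bm\Theta')\le\EE\,d_b(\bm\Theta,\bm\Theta')+\OO(\eta n).\label{EQ:Lipschitz}
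\end{equation}

Given $(\mb F,\bm\Theta,\bm\Theta')$, draw $(M_2,\mb D)$ and $(M_2',\mb D')$ independently, from the code's conditional laws given $(\mb F,\bm\Theta)$ and $(\mb F,\bm\Theta')$, respectively. Pass both inputs through the channel with the \emph{same} noise, drawn independently of these variables. The two runs produce the same $\mb Y_1$, so we may use the same $M_{12}$ in both. Each run is distributed as in the code. Primes mark the variables of the second run.

Let $\mc I$ be the set of pairs $(c,i)$ with $a_c(\Theta_i)\ne a_c(\Theta'_i)$, so that $|\mc I|=d_a(\bm\Theta,\bm\Theta')$. Since $\FF$ has characteristic two, the outputs of the two runs differ on $\mc I$ by
\begin{equation*}
Q=\big(E_{c,i}-E'_{c,i}\big)_{(c,i)\in\mc I}=\big(D_{c,i}-D'_{c,i}+\Gamma_{c,i}F_{c,i}\big)_{(c,i)\in\mc I}.
\end{equation*}
Set $B=(\bm\Theta,\bm\Theta',M_2,M_2')$ and $U_1=(B,M_{12},\bm\Gamma,\mb S)$. We bound $H(Q|U_1)$ from both sides.

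The first $N'$ entries of $S_i$ and $S'_i$ agree wherever the supplies agree. The other two entries take $\OO(1)$ values. By \eqref{EQ:determined}, applied to each run,
\begin{equation}
H(Q|U_1)\le H(\tilde{\mb E}|U_0)+H(\mb S'|U_1)+H(\tilde{\mb E}'|U_0')\le m\,\EE\,d_b(\bm\Theta,\bm\Theta')+\OO(\eta mn).\label{EQ:upper}
\end{equation}

For the lower bound, note that $M_2'$ is independent of $(\bm\Theta,U_0)$ given $(\mb F,\bm\Theta')$. Hence, by Step 1,
\begin{equation}
I(\mb F;U_1)\le I(\mb F;U_0)+H(\bm\Theta,\bm\Theta')+I(M_2';\mb F,\bm\Theta')=\OO(n).\label{EQ:stillhidden}
\end{equation}
Let $F_{\mc I}$ list the entries $F_{c,i}$ with $(c,i)\in\mc I$. Then
\begin{align}
H(Q|U_1)&\stackrel{(a)}{\ge}H(Q|B,\bm\Gamma)-I(\mb F,\mb D,\mb D';M_{12},\mb S|B,\bm\Gamma)\nonumber\\
&\stackrel{(b)}{\ge}H(Q|B,\bm\Gamma)-I(\mb F;U_1)\nonumber\\
&\stackrel{(c)}{\ge}H(F_{\mc I}|B)-\EE|\mc I|-\OO(n)\nonumber\\
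&\stackrel{(d)}{\ge}m\,\EE|\mc I|-\OO(n),\label{EQ:lower}
\end{align}
where:\\
(a) holds because $Q$ is a function of $(\mb F,\mb D,\mb D',B,\bm\Gamma)$;\\
(b) holds because $(M_{12},\mb S)$ is independent of $(\mb D,\mb D')$ given $(\mb F,B,\bm\Gamma)$;\\
(c) uses \eqref{EQ:stillhidden} and Lemma \ref{LEM:fading} for each value of $B$, as $\bm\Gamma$ is independent of $(B,\mb F,\mb D,\mb D')$;\\
(d) uses $|\mc I|\le Nn$ and the following two bounds. By \eqref{EQ:hidden} and \eqref{EQ:stillhidden}, $H(\mb F|B)\ge nr_1-\OO(n)$. The entries of $\mb F$ outside $\mc I$ have entropy at most $nr_1-(m-1)\EE|\mc I|$ given $B$.

Combining \eqref{EQ:upper} with \eqref{EQ:lower} and dividing by $m$ proves \eqref{EQ:Lipschitz}.

\emph{Step 6 (Extracting an assignment).} Use the coupling from Step 4 to define a random map $\tilde{\bm\theta}$. First draw $\mb F$. Then, for each $\mb v$, draw $\tilde{\bm\theta}(\mb v)$ independently from the law of $\bm\Theta$ given $\mb F$ and $\mb V=\mb v$. Now let $\mb V$ be uniform and independent of $(\mb F,\tilde{\bm\theta})$. The triple $\big(\mb F,\mb V,\tilde{\bm\theta}(\mb V)\big)$ has the law of the coupling.

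For each value of $\tilde{\bm\theta}$, let $\mb z^\star$ maximize the corresponding function $\Psi$ in \eqref{EQ:defect}. The sequence $\mb z^\star\mb V$ is also uniform and independent of $(\mb F,\tilde{\bm\theta})$. So \eqref{EQ:Lipschitz} applies to $\bm\Theta=\tilde{\bm\theta}(\mb V)$ and $\bm\Theta'=\tilde{\bm\theta}(\mb z^\star\mb V)$. Together with \eqref{EQ:names}, it shows that some value of $\tilde{\bm\theta}$ satisfies
\begin{equation*}
\max_{\mb z}\Psi(\mb z)+\EE\big|\big\{i:\rho\big(\tilde\theta_i(\mb V)\big)\ne V_i\big\}\big|=\OO(\eta^{1/4}n).
\end{equation*}
Both terms are non-negative, the first because $\Psi$ vanishes at the all-ones vector. Replace every symbol $\tilde\theta_i(\mb v)$ whose name is not $v_i$ by a symbol with name $v_i$. This changes each $\Psi(\mb z)$ by $\OO(\eta^{1/4}n)$ and gives an assignment with defect $\OO(\eta^{1/4})$.

\subsection{Proof of Theorem \ref{TM:main} and Corollary \ref{COR:main}}\label{SUB:main}

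Given the machine, compute the test and $\gamma$ from Theorem \ref{TM:tests}, the system and $C_1$ from Lemma \ref{LEM:rigid}, and $C_2$ from Lemma \ref{LEM:converse}. Choose a rational $\epsilon\in(0,1]$ with $C_1\epsilon^{2/3}<\gamma$, and then $m\ge2$ with $C_2m^{-1/4}\le\epsilon$. Consider $W_m$ with the rates in \eqref{EQ:rates}.

If the machine halts, Lemmas \ref{LEM:rigid} and \ref{LEM:direct} give a code of rates $(r_1,r_2)$ with zero error and zero leakage. Suppose that it does not halt, and that $\CW$ contains a pair with $R_1\ge r_1-1/m$ and $R_2\ge r_2-1/m$. Lemma \ref{LEM:converse} with $\eta=1/m$ gives an assignment with defect at most $\epsilon$. Lemma \ref{LEM:rigid} then gives an action in which less than a fraction $\gamma$ of the points fail. This contradicts Theorem \ref{TM:tests}.

To obtain the gap $g$, output $k=gm$ parallel copies of $W_m$ and the pair $(kr_1,kr_2)$. This channel is masked and rational. In the halting case, run the code above on each copy. In the other case, note that a code for the $k$ copies is a code for $W_m$ with its rates divided by $k$, and that $g/k=1/m$. This proves Theorem \ref{TM:main}.

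The pair of Theorem \ref{TM:main} lies in $\mc C$ if the machine halts, and has distance at least $g$ from $\mc C$ otherwise. With $g>2\delta$, an algorithm as in part 1 of the corollary would decide the halting problem. An algorithm as in part 2 would recognize the machines that do not halt, which is also impossible.

Suppose that a description as in part 3 exists. A pair is then outside $\mc C$ exactly when the minimum, over all PMFs, of the largest violation of an inequality is positive. This is the minimum of a computable continuous function on a simplex, so it can be computed to any accuracy. Halting as soon as it is seen to be positive contradicts part 2.

\section{Summary and Concluding Remarks}\label{SEC:summary}

We considered BCs with a one-sided cooperation link of unlimited rate and a confidential message for the helping user. Over arbitrary finite alphabets, the secrecy-capacity region cannot be approximated by an algorithm to within any fixed number of bits. This remains true for masked channels, which have explicit regions without secrecy, without cooperation, and with a trusted decoder. The loss from restricted cooperation that was identified in \cite{GKPC} is therefore uncomputable by itself.

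The converse rests on the fact that one cooperation message must serve every codeword consistent with the helper's observation. Our channels exploit this through large alphabets and strongly correlated noise. The proof does not address fixed alphabets, Gaussian channels, or general channels whose outputs are independent given the input.

\appendices

\section{Proof of Lemma \ref{LEM:order}}

Let $p_f(v)=\PP(F_0=f,V=v)$, and let $\bar p_f$ be the average of $p_f(v)$ over $v$. Then $\bar p_0+\bar p_1=2^{-t}$, and
\begin{equation*}
\PP\big(F_0=0,G=(v,v')\big)=2^{-t}p_0(v),\qquad\PP\big(F_0=1,G=(v,v')\big)=2^{-t}p_1(v').
\end{equation*}
Compare the law of $(F_0,G)$ with that of $G$ and an independent fair bit. Their relative entropy is $1-H(F_0|G)$, and their $\ell_1$ distance is $\omega=2^{-t}\sum_{v,v'}|p_0(v)-p_1(v')|$. Pinsker's inequality gives $\omega^2\log e\le2\big(1-H(F_0|G)\big)$.

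By convexity, both $\sum_v|p_0(v)-\bar p_1|$ and $\sum_{v'}|p_1(v')-\bar p_0|$ are at most $\omega$. Since
\begin{equation*}
P_G(v,v')-4^{-t}=2^{-t}\big[\big(p_0(v)-\bar p_1\big)+\big(p_1(v')-\bar p_0\big)\big],
\end{equation*}
the law $P_G$ is within $\ell_1$ distance $2\omega$ of the uniform law. Bounding relative entropy by the $\chi^2$ divergence,
\begin{equation*}
2t-H(G)\le4^t\log e\sum_{v,v'}\big(P_G(v,v')-4^{-t}\big)^2\le4^{t+1}\omega^2\log e\le2^{2t+3}\big(1-H(F_0|G)\big).
\end{equation*}

\section{Proof of Lemma \ref{LEM:fading}}

Let $p(\cdot|\Gamma)$ be the conditional PMF of $A+\Gamma F$ given $\Gamma$. For fixed $(a,f)$ and $(a',f')$, the equation $a+\Gamma f=a'+\Gamma f'$ leaves at most one value for each coordinate of $\Gamma$ at which $f$ and $f'$ differ. Hence
\begin{equation*}
\EE\,p(a+\Gamma f|\Gamma)\le\pi(f),\qquad\text{where}\quad\pi(f)=\sum\nolimits_{f'}P_F(f')\,|\FF^*|^{-d_{\mathsf H}(f,f')}.
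\end{equation*}
Summing over $f\in(\FF^*)^k$ gives $\sum_f\pi(f)=\big(2-1/|\FF^*|\big)^k\le2^k$. Therefore
\begin{equation*}
H(A+\Gamma F|\Gamma)=-\EE\log p(A+\Gamma F|\Gamma)\stackrel{(a)}{\ge}-\EE\log\pi(F)\stackrel{(b)}{\ge}H(F)-k,
\end{equation*}
where (a) is Jensen's inequality over $\Gamma$ given $(A,F)$, and (b) is Gibbs' inequality for $2^{-k}\pi$, whose total mass is at most one.

\end{document}
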